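\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\No}{\mathbb{N}^{*}}
\newcommand{\spec}{\mathit{Spec}}
\newcommand{\class}[1]{\mathfrak{T}_{S\text{-#1}}}
\newcommand{\distinct}[1]{{\neq}(x_{1},\ldots,x_{#1})}

\begin{document}

\title{One short proof for two generalizations of shininess}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Toledo and Zohar gave two sharp methods for the disjoint combination of decidable one-sorted theories, each depending on a computable set $S$ of positive integers.
One pairs $S$-shiny with $S$-decidable theories, and the other pairs $S$-final with $S$-restricted theories.
We prove the correctness and sharpness of both by one short argument, using only compactness, the L\"owenheim--Skolem theorem and the undecidability of the halting problem.
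The argument treats all computable sets $S$ alike, including the finite and the cofinite ones.
\end{abstract}

\section{Introduction}

Solvers for Satisfiability Modulo Theories (\textbf{SMT}) are built from decision procedures for individual first-order theories, but their inputs usually mix several theories.
\emph{Theory combination} asks when procedures for two theories yield one for their union.
Even for disjoint signatures, some hypothesis is needed~\cite{Bonacina}.

The classical answers divide this hypothesis between two decidable theories in different ways.
Nelson and Oppen's method~\cite{NelsonOppen} applies when both are stably infinite.
The method of Tinelli and Zarba~\cite{shiny} applies when one is shiny, whatever the other may be.
Fontaine's method~\cite{gentle}, as refined in~\cite{CADE25}, pairs a gentle theory with one that has computable finite spectra.
Przybocki, Toledo and Zohar~\cite{POPL} showed that each of these is \emph{sharp}: neither of its two sets of theories can be enlarged while the other is kept.
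Their tool is the \emph{test theory}, a theory designed so that being combinable with it forces a given property.
Further sharp methods appear in~\cite{closure}.

Toledo and Zohar~\cite{TZ} placed the three classical methods in two families, indexed by the computable sets $S$ of positive integers.
Their main result, restated below as Theorem~\ref{thm:main}, is that every method in either family is correct and sharp.
Its proof consists of two combination algorithms and four converse inclusions.
The inclusions rest on five kinds of test theories, which are verified separately, the decidability of three being taken from~\cite{POPL}.

We give a shorter, self-contained proof, based on three observations.
First, both families are instances of one definition with two parameters, so one algorithm and two inclusions suffice.
Second, a single construction turns a sequence of sets of cardinalities into a test theory.
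Once it is verified, the argument is about sets of numbers only.
Third, the point beyond which a spectrum has no gaps can be computed with one test: \emph{the first gap after the halting time of a Turing machine}.
This test works for every computable $S$, whereas the test it replaces needs $S$ to be co-infinite in the first family and infinite in the second (Remark~\ref{rem:finite}).
In particular, the sharpness of the three classical methods is reproved here, not assumed.

Our other tests are those of~\cite{POPL,TZ}, reduced to their spectra; Table~\ref{tab:tests} gives the correspondence.
Tying the size of a model to a halting time goes back to Bonacina et al.~\cite{Bonacina}.
The way we extract a bound from the halting problem is borrowed from proofs of the effective continuity theorems of Kreisel, Lacombe and Shoenfield~\cite{KLS} and of Tseitin~\cite{Tseitin}.

Section~\ref{sec:prelim} fixes notation and states the theorem.
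Section~\ref{sec:general} gives the common definition and its combination algorithm, Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Our notation follows~\cite{TZ}.
The set of positive integers is $\No$, and $S_{\omega}=S\cup\{\aleph_{0}\}$.
Intervals $[p,q]$ are taken in $\mathbb{N}\cup\{\aleph_{0}\}$.
Two sets \textbf{meet} if their intersection is non-empty.

\subsection{First-order logic}

We work in one-sorted logic with equality, over countable, effectively presented signatures.
A \textbf{theory} $\T$ is any set of sentences.
It is \textbf{decidable} if $\T$-satisfiability of quantifier-free formulas is decidable.
We write $\T_{1}\sqcup\T_{2}$ for the union of two theories whose signatures have been made disjoint, apart from equality.

The formula $\distinct{k}$ says that its variables have pairwise distinct values.
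The sentences $\psi_{\geq k}$ and $\psi_{=k}$ say that the domain has at least $k$ and exactly $k$ elements.
An \textbf{arrangement} of a finite set of variables is the conjunction of all equalities and disequalities that describe some equivalence relation on it.

The \textbf{spectrum} $\spec_{\T}(\phi)\subseteq[1,\aleph_{0}]$ collects the sizes of the countable models of $\T$ and $\phi$.
By L\"owenheim--Skolem, a formula that holds in an infinite model of $\T$ has $\aleph_{0}$ in its spectrum.
By compactness, a spectrum that omits $\aleph_{0}$ is finite (see~\cite{Marker} for both theorems).

\subsection{Theory combination and its Galois connection}

Theories $\T_{1}$ and $\T_{2}$ are \textbf{combinable} if $\T_{1}\sqcup\T_{2}$ is decidable.
The Galois connection $G$ of~\cite{POPL} sends a set $X$ of decidable theories to the set $G(X)$ of decidable theories combinable with every member of $X$.
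A method for combining $X$ with $Y$ is \textbf{sharp} if $G(X)=Y$ and $G(Y)=X$.

\begin{definition}[\cite{TZ}]\label{def:TZ}
Let $S\subseteq\No$ be computable, and let $\phi$ range over quantifier-free formulas.
A decidable theory $\T$ is:
\begin{enumerate}
\item \textbf{$S$-decidable} if ``$k\in\spec_{\T}(\phi)$'' is decidable, given $\phi$ and $k\in S$;
\item \textbf{$S$-shiny} if from $\phi$ one can compute $n\in\mathbb{N}$ and a finite $S_{0}\subseteq S$ such that $\spec_{\T}(\phi)$ is $S_{0}$ when $n=0$, and $S_{0}\cup[n,\aleph_{0}]$ when $n>0$;
\item \textbf{$S$-restricted} if each $\spec_{\T}(\phi)$ contains $\aleph_{0}$ or is a subset of $S$;
\item \textbf{$S$-final} if from $\phi$ one can compute $n\in\mathbb{N}$ such that $\spec_{\T}(\phi)=\emptyset$ when $n=0$, and $\spec_{\T}(\phi)\cap S_{\omega}=[n,\aleph_{0}]\cap S_{\omega}$ when $n>0$.
\end{enumerate}
These four sets of theories are written $\class{d}$, $\class{s}$, $\class{r}$ and $\class{f}$.
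\end{definition}

Our goal is the following statement, which gathers the two combination theorems and the two sharpness theorems of~\cite{TZ}.

\begin{theorem}[\cite{TZ}]\label{thm:main}
For every computable $S\subseteq\No$:
\begin{enumerate}
\item $G(\class{s})=\class{d}$ and $G(\class{d})=\class{s}$;
\item $G(\class{f})=\class{r}$ and $G(\class{r})=\class{f}$.
\end{enumerate}
\end{theorem}

It is convenient to speak of spectra without mentioning a theory.
A \textbf{family} is a sequence $A=(A_{i})_{i}$ of subsets of $[1,\aleph_{0}]$, each of which is finite or contains $\aleph_{0}$.
The indices are positive integers, or objects effectively coded by them, such as formulas or pairs.
Thus $\spec_{\T}$ is a family indexed by quantifier-free formulas.
Families $A$ and $B$ are \textbf{combinable} if ``$A_{i}$ meets $B_{j}$'' is decidable, given $i$ and $j$.
The next lemma is due to~\cite{gentle,POPL}; we include the standard proof.

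\begin{lemma}[Fontaine's lemma]\label{lem:fontaine}
Theories $\T_{1}$ and $\T_{2}$ are combinable if and only if the families $\spec_{\T_{1}}$ and $\spec_{\T_{2}}$ are.
\end{lemma}

\begin{proof}
Let $\phi_{1}$ and $\phi_{2}$ be quantifier-free formulas over the respective signatures, both entailing the same arrangement of their shared variables.
We claim that $\phi_{1}\wedge\phi_{2}$ is $\T_{1}\sqcup\T_{2}$-satisfiable exactly when $\spec_{\T_{1}}(\phi_{1})$ meets $\spec_{\T_{2}}(\phi_{2})$.
If it is satisfiable, it has a countable model, whose size is in both spectra.
Conversely, let $\A_{1}$ and $\A_{2}$ be models of the two sides of equal size.
The map $x^{\A_{2}}\mapsto x^{\A_{1}}$, for shared variables $x$, is a well-defined finite injection, so it extends to a bijection of the domains.
Transporting $\A_{2}$ along this bijection gives a joint model.

If $\T_{1}\sqcup\T_{2}$ is decidable, we can therefore decide whether two spectra meet, by renaming the variables of the two formulas apart.
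For the other direction, take a quantifier-free formula over the joint signature.
Name its subterms by fresh variables, pass to disjunctive normal form, and split over all arrangements of the variables.
The result is an equisatisfiable finite disjunction of formulas $\phi_{1}\wedge\phi_{2}$ to which the claim applies.\qed
\end{proof}

\section{A Common Generalization}\label{sec:general}

From now on, fix computable sets $D\subseteq R\subseteq\No$.
The weaker of the two theories will \emph{decide} the sizes in $D$, and its bounded spectra will be \emph{restricted} to $R$.

\begin{definition}\label{def:weak-strong}
A family $A$ is \textbf{weak} if:
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=*]
\item ``$A_{i}$ meets $[k,\aleph_{0}]$'' is decidable, given $i$ and $k\in\No$;
\item ``$k\in A_{i}$'' is decidable, given $i$ and $k\in D$;
\item each $A_{i}$ contains $\aleph_{0}$ or is a subset of $R$.
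\end{enumerate}
It is \textbf{strong} if from $i$ one can compute a \textbf{description} of $A_{i}$.
This is a pair $(n,S_{0})$, with $n\in\mathbb{N}$ and $S_{0}\subseteq D$ finite, such that
\[
A_{i}=S_{0}\ \text{ if } n=0,
\qquad
A_{i}\cap R_{\omega}=(S_{0}\cup[n,\aleph_{0}])\cap R_{\omega}\ \text{ if } n>0.
\]
A theory $\T$ is weak, or strong, if the family $\spec_{\T}$ is.
\end{definition}

\begin{proposition}\label{prop:cases}
A theory $\T$ is decidable if and only if $\spec_{\T}$ satisfies \textup{(W1)}, and every strong theory is decidable.
Moreover:
\begin{enumerate}
\item for $(D,R)=(S,\No)$, weak means $S$-decidable and strong means $S$-shiny;
\item for $(D,R)=(\emptyset,S)$, weak means $S$-restricted and strong means $S$-final.
\end{enumerate}
\end{proposition}

\begin{proof}
The spectrum of $\phi$ meets $[k,\aleph_{0}]$ exactly when $\phi\wedge\distinct{k}$ is $\T$-satisfiable, for fresh $x_{1},\ldots,x_{k}$; when $k=1$ this is satisfiability of $\phi$.
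In a strong theory, $\phi$ is unsatisfiable exactly when its spectrum has description $(0,\emptyset)$.
In item~1, (W3) is automatic and intersecting with $R_{\omega}$ has no effect.
In item~2, (W2) is vacuous and $S_{0}=\emptyset$.
What remains in each case is Definition~\ref{def:TZ}.\qed
\end{proof}

The two combination algorithms of~\cite{TZ} now become one.

\begin{theorem}\label{thm:combination}
Every strong theory is combinable with every weak theory.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fontaine}, it suffices to combine a strong family $A$ with a weak family $B$.
If $(n,S_{0})$ describes $A_{i}$, then
\[
B_{j}\text{ meets }A_{i}
\iff
B_{j}\text{ meets }S_{0}\ \text{ or }\ \bigl(n>0\text{ and }B_{j}\text{ meets }[n,\aleph_{0}]\bigr).
\]
This is immediate for $n=0$, so let $n>0$.
If $\aleph_{0}\in B_{j}$, both sides hold.
Otherwise $B_{j}\subseteq R$ by (W3), and $A_{i}$ agrees with $S_{0}\cup[n,\aleph_{0}]$ on $R$.
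The right-hand side is decidable by (W1) and (W2).\qed
\end{proof}

\section{Sharpness of the method}\label{sec:sharp}

We first show that any weak or strong family can serve as a test.
We then prove the two converses of Theorem~\ref{thm:combination}.

\subsection{Test Theories}

Given a family $C$, let $\T_{C}$ have one nullary predicate $P_{i}$ for each index $i$, and the following axioms, in which $k$ ranges over $\No$:
\begin{align*}
&P_{i}\rightarrow\neg P_{j} && \text{for } i\neq j,\\
&P_{i}\rightarrow\neg\psi_{=k} && \text{for } k\notin C_{i},\\
&P_{i}\rightarrow\neg\psi_{\geq k} && \text{for } C_{i}\cap[k,\aleph_{0}]=\emptyset.
\end{align*}

\begin{lemma}\label{lem:tests}
If $\T$ is combinable with every weak theory, then $\spec_{\T}$ is combinable with every weak family.
The same holds with ``strong'' in place of ``weak''.
\end{lemma}

\begin{proof}
Let $C$ be a family.
A countable interpretation satisfies $\T_{C}$ exactly when either no predicate is true in it, or a single $P_{i}$ is true and its size lies in $C_{i}$.
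(If $\aleph_{0}\notin C_{i}$, then $C_{i}$ is finite, and the last group of axioms excludes size $\aleph_{0}$.)
Hence $\spec_{\T_{C}}(P_{i})=C_{i}$.
By Lemma~\ref{lem:fontaine}, it remains to show that $\T_{C}$ is weak, or strong, whenever $C$ is.

Split a quantifier-free $\phi$ into cases, according to the arrangement of its variables (adding one if it has none) and the truth values of its predicates.
Consider a case that satisfies $\phi$ and whose arrangement has $k$ classes.
Its spectrum is $[k,\aleph_{0}]$ if it makes no predicate true, $C_{i}\cap[k,\aleph_{0}]$ if it makes only $P_{i}$ true, and empty otherwise.
So from $\phi$ we can effectively write $\spec_{\T_{C}}(\phi)$ as a finite union of sets $[k,\aleph_{0}]$ and $C_{i}\cap[k,\aleph_{0}]$.

Each of (W1)--(W3) passes from $C$ to such sets and to their finite unions.
So do descriptions.
The set $[k,\aleph_{0}]$ is described by $(k,\emptyset)$.
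To intersect with $[k,\aleph_{0}]$, delete the elements of $S_{0}$ below $k$, and replace a non-zero $n$ by $\max\{n,k\}$.
To form a union, unite the sets $S_{0}$ and take the least non-zero $n$, or $0$ if there is none.\qed
\end{proof}

Let $F(e)\in[1,\aleph_{0}]$ be the running time of the $e$-th Turing machine on empty input, and let $H=\{e\in\No : F(e)<\aleph_{0}\}$.
The relation $F(e)\leq k$ is decidable for $k\in\No$, but $H$ is undecidable.
For $n\in\No$ and a set $X\subseteq[1,\aleph_{0}]$ that is finite or contains $\aleph_{0}$, let $X^{+n}$ be the family whose $e$-th member is $X\cup\{n\}$ if $e\in H$, and $X$ otherwise.

\begin{lemma}\label{lem:hidden}
If a family $A$ is combinable with $X^{+n}$ and $n\in A_{i}$, then $A_{i}$ meets $X$.
\end{lemma}

\begin{proof}
Otherwise $A_{i}$ meets the $e$-th member of $X^{+n}$ exactly when $e\in H$, which makes $H$ decidable.\qed
\end{proof}

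\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}
\hline
Test & What it yields & Counterpart in~\cite{TZ}\\
\hline
$\{k\}\cap D$, \ $\{k\}\cap R$ & decidable membership & $\T_{=}^{P}$, \ $\T_{=}^{S}$\\
$\{m\}^{+n}$, \ $[m,\aleph_{0}]^{+n}$ & larger models from one of size $n$ & $\T_{n}^{m}$, \ $\T_{S\text{-r}}^{m,n}$\\
$\{g(i,e)\}$ & a computable bound on the gaps & replaces $\T_{\leq}^{S}$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{The three shapes of tests used below. The function $g$ is defined in the proof of Theorem~\ref{thm:strong}.}
\label{tab:tests}
\end{table}

\subsection{Sharpness for weak theories}

\begin{theorem}\label{thm:weak}
A decidable theory that is combinable with every strong theory is weak.
\end{theorem}

\begin{proof}
Let $A$ be its family of spectra.
It satisfies (W1) by Proposition~\ref{prop:cases}, and it is combinable with every strong family by Lemma~\ref{lem:tests}.

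The family $(\{k\}\cap D)_{k}$ is strong, with descriptions $(0,\{k\}\cap D)$.
Combinability with it gives (W2).

For (W3), suppose $A_{i}$ has a finite element $n\notin R$.
For each $m\in\No$, the family $[m,\aleph_{0}]^{+n}$ is strong, since $(m,\emptyset)$ describes all its members.
By Lemma~\ref{lem:hidden}, $A_{i}$ meets $[m,\aleph_{0}]$ for every $m\in\No$, and so $\aleph_{0}\in A_{i}$.\qed
\end{proof}

\subsection{Sharpness for strong theories}

\begin{theorem}\label{thm:strong}
A decidable theory that is combinable with every weak theory is strong.
\end{theorem}

\begin{proof}
Let $A$ be its family of spectra.
It satisfies (W1) by Proposition~\ref{prop:cases}, and it is combinable with every weak family by Lemma~\ref{lem:tests}.
Call the elements of $R\setminus A_{i}$ the \textbf{gaps} of $A_{i}$.

\medskip\noindent
\emph{Step 1: gaps can be recognized.}
The family $(\{k\}\cap R)_{k}$ is weak.
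So, given $i$ and $k\in\No$, we can decide whether $k\in A_{i}\cap R$, and hence whether $k$ is a gap of $A_{i}$.

\medskip\noindent
\emph{Step 2: if $n\in A_{i}\setminus D$ is finite, then $\aleph_{0}\in A_{i}$; if also $n\in R$, then $A_{i}$ has no gap above $n$.}
Let $m$ be $\aleph_{0}$ or, when $n\in R$, any element of $R$ above $n$.
Every member of $\{m\}^{+n}$ has maximum $m$, intersects $D$ in $\{m\}\cap D$, and contains $\aleph_{0}$ or is a subset of $R$.
This family is therefore weak, and $m\in A_{i}$ by Lemma~\ref{lem:hidden}.

\medskip\noindent
\emph{Step 3: computing a bound.}
Define
\[
g(i,e)=\text{the least gap $k$ of $A_{i}$ with $F(e)\leq k$, or $\aleph_{0}$ if there is none.}
\]
For $k\in\No$, Step~1 lets us decide both $g(i,e)=k$ and $g(i,e)\geq k$, by examining $1,\ldots,k$.
Since also $g(i,e)\in R_{\omega}$, the singletons $\{g(i,e)\}$ form a weak family indexed by pairs $(i,e)$.
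Consequently ``$g(i,e)\in A_{i}$'' is decidable, given $i$ and $e$.

Given $i$, search for a $t\in\No$ that satisfies one of two decidable conditions:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $A_{i}$ does not meet $[t,\aleph_{0}]$;
\item some $e\leq t$ has $F(e)\leq t$ and $g(i,e)\in A_{i}$.
\end{enumerate}
The search ends.
If $\aleph_{0}\notin A_{i}$, then $A_{i}$ is finite and (a) holds for large $t$.
If $\aleph_{0}\in A_{i}$, then the decidable set $\{e : g(i,e)\in A_{i}\}$ contains every $e\notin H$, because $g(i,e)=\aleph_{0}$ for such $e$.
It cannot equal the complement of $H$, so it also contains some $e\in H$, and (b) holds for large $t$.

\medskip\noindent
\emph{Step 4: computing a description.}
In case~(a) we have $\aleph_{0}\notin A_{i}$, so $A_{i}\subseteq D\subseteq R$ by Step~2.
List $A_{i}=A_{i}\cap R\cap[1,t-1]$ using Step~1, and return $(0,A_{i})$.

In case~(b), the value $g(i,e)$ lies in $A_{i}$, so it is not a gap and must be $\aleph_{0}$.
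Thus $\aleph_{0}\in A_{i}$, and all gaps of $A_{i}$ are below $F(e)\leq t$.
Using Step~1, compute
\[
n=1+\max\bigl(\{0\}\cup(R\setminus A_{i})\bigr)
\qquad\text{and}\qquad
S_{0}=A_{i}\cap R\cap[1,n-1].
\]
Then $A_{i}\cap R_{\omega}=(S_{0}\cup[n,\aleph_{0}])\cap R_{\omega}$.
Any element of $S_{0}$ has the gap $n-1$ above it, so $S_{0}\subseteq D$ by Step~2.
Return $(n,S_{0})$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Weak and strong theories are decidable by Proposition~\ref{prop:cases}.
By Theorems~\ref{thm:combination}, \ref{thm:weak} and~\ref{thm:strong}, the map $G$ exchanges the set of weak theories and the set of strong theories.
Apply this to $(D,R)=(S,\No)$ and to $(D,R)=(\emptyset,S)$, and use Proposition~\ref{prop:cases} again.\qed
\end{proof}

\begin{remark}\label{rem:finite}
Where we use Step~3, the proof in~\cite{TZ} uses a theory $\T_{\leq}^{X}$ whose finite models have sizes in $X$, and in which $P_{e}$ bounds the size by $F(e)$ when $F(e)$ is finite.
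It takes $X=\No\setminus S$ for the first family of methods and $X=S$ for the second.
This theory is undecidable when $X$ is finite: if $m$ exceeds every element of $X$, then $P_{e}\wedge\distinct{m}$ is satisfiable exactly when $e\notin H$.
As written, that argument therefore needs $S$ to be co-infinite for $G(\class{d})\subseteq\class{s}$, and infinite for $G(\class{r})\subseteq\class{f}$.
The proof above confirms both inclusions as they are stated in~\cite{TZ}, for all computable $S$.
The additional cases include $S=\No$ in the first inclusion and $S=\emptyset$ in the second.
These are the results on the gentle and Nelson--Oppen methods proved in~\cite[Theorems~4.10 and~4.7]{POPL}.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Every pair of computable sets $D\subseteq R\subseteq\No$ gives a sharp method for the disjoint combination of decidable one-sorted theories.
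The two generalizations of shininess in~\cite{TZ} are the cases $R=\No$ and $D=\emptyset$.
After the passage from theories to families, sharpness follows from three shapes of tests and the undecidability of the halting problem.

Two questions are left open.
One is whether the same tests shorten the other sharpness proofs of~\cite{POPL,closure}.
The other is what replaces Step~3 in many-sorted logic, where spectra are sets of tuples and there need not be a first gap.

\end{document}
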